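# Least Favorable Correlation Functions and Minimax Kernels for Derivative Estimation from Repeated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ subjects are measured at $n$ common design points, with errors of variance $\sigma^2$ and an unknown stationary within-subject correlation function $\gamma$. We ask which $\gamma$ is worst for estimating the $p$th derivative of the mean curve at a point, and which kernel is best against it. The derivative is assumed to lie within $Ly^2/2$ of a straight line at distance $y$ from the point. For $p=1,2,3$ we obtain an explicit lower bound on the maximum mean squared error of linear estimators, valid for every $m$ and every design. A nonnegative kernel attains the bound, up to a factor tending to one, on dense equally spaced designs. For $p=2$ the bound is $(2/\pi)L\sigma m^{-1/2}$, while for almost every dense design the sharp constant is $2/3$. The least favorable correlation function is smooth, almost periodic, and dependent on $m$. For large $m$ the solution also covers $p=v+1,v+2,v+3$ when a bound on $|\gamma^{(2v)}(0)|$ is given.

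## 1. Introduction

When a derivative of a mean curve is estimated from repeated measurements, the variance depends on a correlation function that is seldom known. Holiday and Hart (1987) compare correlation functions that are peaked at the origin with those that are smooth there, and find the first kind less favorable. One may ask which of all the correlation functions admitted by their model is the worst, and which kernel should be used against it.

The model is

$$Y_s(x_t)=g(x_t)+e_s(x_t),\qquad s=1,\dots,m,\quad t=1,\dots,n,$$
$$E[e_s(x_t)]=0,\qquad \operatorname{cov}[e_s(x_t),e_{s'}(x_{t'})]=\delta_{ss'}\,\sigma^2\gamma(x_t-x_{t'}),\tag{1.1}$$

with design points in $[0,1]$. The function $\gamma$ is real, even, continuous and positive definite, with $\gamma(0)=1$. Equivalently, $\gamma(y)=\int e^{i\omega y}\,d\nu(\omega)$ for a symmetric probability measure $\nu$. The Gasser–Müller (GM) estimator of $g^{(p)}(x)$ is

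$$g_n^{(p)}(x)=h^{-p-1}\sum_t\bar Y(x_t)\int_{A_t}K^{(p)}[(x-u)/h]\,du,\tag{1.2}$$

where $\bar Y$ is the mean over subjects and the intervals $A_t\ni x_t$ partition $[0,1]$.

For an integer $v\ge0$, let $\Gamma(v,\lambda)$ be the class of correlation functions with

$$|\gamma^{(2v)}(0)|=\int\omega^{2v}\,d\nu(\omega)\le\lambda .$$

When $v=0$ we take $\lambda=1$, so that the class contains every correlation function.

Fix $x\in(0,1)$ and $L>0$. Let $\mathcal G$ consist of the functions $g$ such that $g^{(p-1)}$ is absolutely continuous and, for some $\beta_0$ and $\beta_1$,

$$|g^{(p)}(x+y)-\beta_0-\beta_1y|\le Ly^2/2\quad\text{for almost all } y.\tag{1.3}$$

Then $g^{(p)}(x)=\beta_0$. Condition (1.3) holds whenever $|g^{(p+2)}|\le L$. We study

$$R_{\rm lin}=\inf_T\ \sup_{g\in\mathcal G,\ \gamma\in\Gamma(v,\lambda)}E[T-g^{(p)}(x)]^2,$$

where $T$ ranges over all estimators $w_0+\sum_{s,t}w_{st}Y_s(x_t)$.

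The answer depends on $q=p-v$, and we treat $q=1,2,3$. Section 3 proves a sharp inequality between the bias and variance constants of a kernel. Section 4 converts it into a minimax theorem for equally spaced designs and exhibits the least favorable $\gamma$. Section 5 gives the details for first and second derivatives and shows that equal spacing matters.

## 2. Recent Developments

Write $\hat K(\omega)=\int e^{i\omega u}K(u)\,du$. The following result extends work of Hart and Wehrly (1986) on the case $p=0$.

**Theorem (2.1) — Holiday and Hart (1987).** Let $K$ be an even kernel on $[-1,1]$ with integral one and bounded $p$th derivative, whose lower derivatives vanish at $\pm1$. Let $\gamma$ be Lipschitz continuous and the design spacings $O(1/n)$. Then

$$\operatorname{Var}[g_n^{(p)}(x)]=\sigma^2I(h;p)/mh^{2p}+O(1/mnh^{2p}),$$

where $I(h;p)=\iint\gamma[(u-u')h]K^{(p)}(u)K^{(p)}(u')\,du\,du'$.

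Since $I(h;p)=\int|h\omega|^{2p}|\hat K(h\omega)|^2d\nu(\omega)$, its supremum over $\gamma$ is $S_p(K)^2$. The bias over $\mathcal G$ is governed by $\mu(K)$. Here

$$S_q(K)=\sup_\omega|\omega^q\hat K(\omega)|,\qquad \mu(K)=\int u^2|K(u)|\,du.\tag{2.1}$$

Benhenni and Degras (2014) give variance expansions for local polynomial estimators under a fixed covariance. Berger and Holzmann (2025) obtain nearly optimal rates for smooth and rough sample paths. Neither paper seeks a least favorable correlation function. Classes such as (1.3) are due to Sacks and Ylvisaker (1978, 1981), who proved the minimax property of the Epanechnikov kernel for independent data.

The trade-off in (2.1) was posed by Steinerberger (2020) as the problem of the "smoothest average." For $q=1$ he proved that the uniform kernel is a local minimizer among functions on its own support. Kravitz and Steinerberger (2021), Richardson (2023), and Gaitán, Garzón and Madrid (2026) solve discrete problems in which the support is prescribed and there is no moment penalty.

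Our extremal functions are entire analogues of the Chebyshev-type polynomials that arise in such problems. In particular, the kernel for $q=2$ is the continuous counterpart of Richardson's. What we add is global optimality, when both the support and the sign of the kernel are free.

A related subject is Stechkin's (1967) problem of approximating differentiation by bounded operators. Arestov (2020) treats $L_2$-bounded operators under a global bound on a higher derivative of $g$. For $q=1$ our dual extremal function is an Euler spline, as is usual in that theory, and we claim no novelty for that case of the inequality. The cases $q=2$ and $q=3$ appear to be new.

Our lower bound uses the hardest one-dimensional subproblem, as in Donoho (1994). For nonlinear estimators we need one further result.

**Theorem (2.2) — Donoho, Liu and MacGibbon (1990).** If $Z\sim N(\zeta,1)$, every estimator of $\zeta$ has maximum mean squared error over $|\zeta|\le\Lambda$ at least $0.8\,\Lambda^2/(1+\Lambda^2)$.

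## 3. A Sharp Inequality for Orders $q=1,2,3$

Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals, and let $k_0=0.90890\ldots$ be the modulus at which $\mathbf K=2\mathbf E$. Put

$$b=2k_0^2-1=0.6522\ldots,\qquad \rho=\mathbf K(k_0)=2.3210\ldots.$$

With $P$ and $a$ as in Table 1, define

$$\phi(\omega)=\int_0^\omega\frac{y^{q-1}}{\sqrt{P(y)}}\,dy,\qquad F=\sin\phi,\qquad\theta=(q-1)\pi/2 .$$

Near the origin,

$$F'(\omega)=\omega^{q-1}P(0)^{-1/2}\,[1-a\omega^2/2+O(\omega^4)].\tag{3.1}$$

Set

$$S_*=q\sqrt{P(0)},\qquad\mu_*=qa/(q+2),\qquad\kappa_q=\mu_*^{q/2}S_*.$$

**Table 1. Constants of the Extremal Problem**

| $q$ | $P(\omega)$ | $a$ | $\mu_*$ | $S_*$ | $\kappa_q$ |
|---|---|---|---|---|---|
| 1 | $1$ | $1$ | $1/3$ | $1$ | $1/\sqrt3$ |
| 2 | $\omega^2+\pi^2/4$ | $4/\pi^2$ | $2/\pi^2$ | $\pi$ | $2/\pi$ |
| 3 | $\omega^4+2b\rho^2\omega^2+\rho^4$ | $2b/\rho^2$ | $6b/(5\rho^2)$ | $3\rho^2$ | $\approx0.895$ |

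Let $\omega_j>0$ solve $\phi(\omega_j)=\pi(j-\tfrac12)$ for $j\ge1$. Let $Q_N$ be the square $|\operatorname{Re}\omega|,|\operatorname{Im}\omega|\le\theta+\pi N$. The letter $C$ denotes a generic constant.

**Lemma (3.1)**

(a) $F$ extends to an entire function with the parity of $q$, and
$$F(\omega)=\sin(\omega-\theta)+O(e^{|\operatorname{Im}\omega|}/|\omega|).$$

(b) The function $\eta(\omega)=\omega-\phi(\omega)$ vanishes if $q=1$. If $q=2,3$, it increases strictly from $0$ to $\theta$ on $[0,\infty)$.

(c) For large $N$, $|F'|\ge e^{|\operatorname{Im}\omega|}/C$ on $\partial Q_N$. The zeros of $F'$ in $Q_N$ are the origin, of order $q-1$, and the simple zeros $\pm\omega_1,\dots,\pm\omega_N$.

*Proof:* For $q=1$ we have $F=\sin\omega$, and for $q=2$ we have $F=-\cos\sqrt{\omega^2+\pi^2/4}$. Parts (a) and (b) are clear in these cases.

Let $q=3$. For $|\beta|<1$ put

$$J(\beta)=\int_0^\infty\left[1-y^2(y^4+2\beta y^2+1)^{-1/2}\right]dy .$$

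Substitute $y=\tan(\vartheta/2)$, and write $k^2=(1-\beta)/2$ and $\Delta=(1-k^2\sin^2\vartheta)^{1/2}$. Then

$$y^2(y^4+2\beta y^2+1)^{-1/2}dy=[1/(2\Delta)-\Delta]\,d\vartheta+d(y\Delta),$$

so $J(\beta)=2\mathbf E(k)-\mathbf K(k)$. Hence $J(-b)=0$, and Legendre's relation gives $\rho J(b)=\pi$. Since $0<\phi'<1$ on $(0,\infty)$, this proves (b).

The four roots of $P$ lie off the axes. Cut the plane along the rays running outward from them. In the cut plane $\phi$ is analytic and odd. For large $|\omega|$, $\phi'=1+O(\omega^{-2})$ in the right and left sectors, and $\phi'=-1+O(\omega^{-2})$ in the upper and lower sectors.

Integrating along the axes and using the two values of $J$, we find that, up to $O(1/|\omega|)$, $\phi$ equals $\omega-\pi$ in the right sector, $\omega+\pi$ in the left, and $-\omega$ in the other two.

On each cut the two boundary values of $\phi'$ are opposite. The sum of the boundary values of $\phi$ is therefore constant, and letting $\omega\to\infty$ shows that it is $\pm\pi$. Thus $\sin\phi$ is continuous across the cuts, and so is entire. In every sector it equals $-\sin\omega+O(e^{|\operatorname{Im}\omega|}/|\omega|)$. This proves (a).

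For any of the three orders, Cauchy's estimate now gives

$$F'(\omega)=\cos(\omega-\theta)+O(e^{|\operatorname{Im}\omega|}/|\omega|).\tag{3.2}$$

On $\partial Q_N$ we have $|\cos(\omega-\theta)|\ge e^{|\operatorname{Im}\omega|}/3$. This gives the lower bound in (c). By Rouché's theorem, $F'$ has exactly $2N+q-1$ zeros in $Q_N$. The listed zeros lie in $Q_N$ by (b), and they account for all of these. ∎

**Lemma (3.2)** There is an even probability density $K^*$, positive on $(-1,1)$ and zero outside $[-1,1]$, such that

$$\hat K^*(\omega)=S_*F(\omega)/\omega^q .\tag{3.3}$$

It satisfies $S_q(K^*)=S_*$ and $\mu(K^*)=\mu_*$.

*Proof:* For $q=1$ this is the uniform density. Let $q\ge2$. By Lemma (3.1) and the Paley–Wiener theorem, (3.3) defines an even real function supported in $[-1,1]$. It is continuous because $\hat K^*$ is integrable, so $K^*(1)=0$.

By Lemma (3.1)(b), $\pi(l-1)<\phi(\pi l)<\pi l$ for $l\ge1$. Hence $\hat K^*(\pi l)$ has the sign $(-1)^{l-1}$. The Fourier series of $K^*$ on $[-1,1]$ then gives

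$$K^*(u)=K^*(u)-K^*(1)=\sum_{l\ge1}|\hat K^*(\pi l)|\,[1-\cos\pi l(1-u)]>0,\qquad|u|<1 .$$

By (3.1), $\hat K^*(\omega)=1-\mu_*\omega^2/2+O(\omega^4)$, which gives the total mass and the second moment. Finally, $\sup|F|=1$ on the real line. ∎

The next lemma supplies the function that proves optimality. Define

$$c_j=\frac{4P(\omega_j)}{\sqrt{P(0)}\,\omega_j^{q+2}},\qquad\Phi_N(u)=\sum_{j\le N}(-1)^{j-1}c_j\cos\omega_ju .$$

Note that $c_j=O(j^{q-4})$. The residue calculation is of the kind used in interpolation proofs of Bernstein's inequality (Boas 1954, Ch. 11). The main point is the bound outside $[-1,1]$.

**Lemma (3.3)** The sums $\Phi_N$ converge pointwise to an even function $\Phi$, and $|\Phi_N(u)|\le C(1+|u|)$. Moreover,

(a) $\Phi(u)=a-u^2$ for $|u|<1$;

(b) $|\Phi(u)-a|<u^2$ for $|u|>1$.

*Proof:* Consider the odd function $f(\omega)=\omega^{q-4}\cos(\omega u)/F'(\omega)$. By (3.1), its residue at the origin is $\sqrt{P(0)}\,(a-u^2)/2$. Also $F''(\omega_j)=(-1)^j\phi'(\omega_j)^2$. Therefore, for large $N$,

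$$\frac1{2\pi i}\oint_{\partial Q_N}f(\omega)\,d\omega=\frac{\sqrt{P(0)}}2\,[a-u^2-\Phi_N(u)].$$

For $|u|\le1$ we have $|f|\le C|\omega|^{q-4}e^{-(1-|u|)|\operatorname{Im}\omega|}$ on the contour. The integral is thus uniformly bounded. It tends to zero if $|u|<1$, and also at $u=1$ if $q\le2$. This proves (a).

If $q=3$ and $u=1$, then (3.2) gives $f=-1/\omega+O(|\omega|^{-2})$ on the contour, and the left side tends to $-1$. Writing $d=-\Phi(1)$, we have

$$d=1-a\quad(q=1,2),\qquad d=1-a-2/\rho^2\quad(q=3).\tag{3.4}$$

Put $\eta_j=\eta(\omega_j)\in[0,\pi]$ and $d_j=c_j\sin\eta_j\ge0$. Since $\omega_j=\pi(j-\frac12)+\eta_j$, we have $(-1)^{j-1}c_j\cos\omega_j=-d_j$. It follows that $\sum d_j=d$ and

$$\Phi_N(y+1)+\Phi_N(y-1)=-2\sum_{j\le N}d_j\cos\omega_jy .$$

This recursion extends the convergence from $[-1,1]$ to the whole line and gives the stated growth bound. In the limit,

$$\Phi(y+1)+\Phi(y-1)=2\Psi(y),\qquad\Psi(y)=-\sum_jd_j\cos\omega_jy,\qquad|\Psi|\le d\le1-a.\tag{3.5}$$

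Let $0<y<2$. By (a) and (3.5),

$$\Phi(1+y)-a=2\Psi(y)-2a+(1-y)^2 .$$

The right side is at least $-2+(1-y)^2$, which exceeds $-(1+y)^2$. The upper bound in (b) at $u=1+y$ is equivalent to

$$\Psi(y)<a+2y .\tag{3.6}$$

We verify the upper bound for each order.

If $q=1$, then $\Psi=0$.

If $q=2$, then $\omega_j=\pi\sqrt{j^2-1/4}$ and

$$c_j=\frac{128j^2}{\pi^3(4j^2-1)^2}\le\frac{128}{9\pi^3j^2}.$$

Thus $\Phi\le\sum c_j<1$, which suffices.

If $q=3$, then $P(\omega)\ge2\rho^2\omega^2\ge\pi^2\omega^2$, so $\phi'(\omega)\le\omega/\pi$ and $\omega_1\ge\pi$. As $\phi'\le1$, we get $\omega_j\ge\pi j$. Next, $\sqrt{P(\omega)}\le\omega^2+\rho^2$ gives

$$\sin\eta_j\le\pi-\eta_j=\int_{\omega_j}^\infty(1-\phi')\le\rho^2/\omega_j,$$

and hence $d_j\le4(1+\rho^2/\omega_j^2)^2/\omega_j^2\le10/\omega_j^2$. Consequently

$$\Psi(y)+d=\sum_jd_j(1-\cos\omega_jy)\le\frac{10}\pi\int_0^\infty\min\Big(\frac{y^2}2,\frac2{\omega^2}\Big)d\omega=\frac{20y}\pi<7y .$$

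Here $a=0.242\ldots$ and $d=0.386\ldots$. For $y\le0.1$, (3.6) follows from the last display, since $a+d>0.5$. For $y>0.1$ it follows from $\Psi\le d<a+0.2$.

This proves (b) for $1<u<3$. Also $|\Phi(1)-a|\le1$ by (3.4). For $y\ge2$, (3.5) and induction over intervals of length two give

$$|\Phi(y+1)-a|\le2d+2a+|\Phi(y-1)-a|\le2+(y-1)^2<(y+1)^2 .\qquad∎$$

Put $M=\sum_jc_j\omega_j^{-q}$. Integrating $\Phi$ against $K^*$ and using $F(\omega_j)=(-1)^{j-1}$, we obtain

$$MS_*=a-\mu_*=2\mu_*/q .\tag{3.7}$$

**Theorem (3.1)** Let $q\in\{1,2,3\}$. Let $K$ be any real integrable function with $\int K=1$, with no restriction on its sign, symmetry or support. Then

$$\mu(K)^{q/2}\,S_q(K)\ge\kappa_q ,$$

with equality if and only if $K(u)=h^{-1}K^*(u/h)$ almost everywhere for some $h>0$.

*Proof:* We may assume that both factors are finite. Their product is invariant under rescaling, so take $\mu(K)=\mu_*$. By Lemma (3.3) and dominated convergence,

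$$a=\sum_j(-1)^{j-1}c_j\operatorname{Re}\hat K(\omega_j)+\int(a-\Phi)K\le MS_q(K)+\mu_* .$$

By (3.7), $S_q(K)\ge S_*$, which is the inequality. Lemma (3.2) shows that $K^*$ attains it.

Suppose that equality holds. Lemma (3.3)(b) forces $K$ to vanish almost everywhere outside $[-1,1]$. Equality in the sum forces $\hat K(\pm\omega_j)=\hat K^*(\pm\omega_j)$ for all $j$.

The function $H=\omega^q(\hat K-\hat K^*)$ has exponential type at most one and is bounded on the real line, so $|H|\le Ce^{|\operatorname{Im}\omega|}$. By Lemma (3.1)(c), $H/F'$ is entire and uniformly bounded on the contours $\partial Q_N$. It is therefore constant. It vanishes at the origin, so $K=K^*$. ∎

## 4. The Minimax MSE

Let $p=q+v$ and $\varepsilon^2=\lambda\sigma^2/m$. Define the bandwidth $h$ and the number $R$ by

$$h^{2q+4}=\frac{2q\,\varepsilon^2S_*^2}{L^2\mu_*^2},\qquad R=\frac{q+2}{4q}L^2\mu_*^2h^4=\frac{q+2}{4q}\left(2q\,\kappa_q^2L^q\varepsilon^2\right)^{2/(q+2)}.\tag{4.1}$$

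With this choice,

$$R=\varepsilon^2S_*^2h^{-2q}+L^2\mu_*^2h^4/4 .\tag{4.2}$$

The GM estimator smooths a step function fitted to the means $\bar Y(x_t)$. We replace the steps by B-splines. Let $B_r$ be the density of a sum of $r$ independent uniform variables on $[-\frac12,\frac12]$. For $x_t=t/n$, put

$$T^*=\int h^{-1}K^*[(x-z)/h]\;\frac{d^p}{dz^p}\Big[\sum_tB_{p+2}(nz-t)\,\bar Y(x_t)\Big]\,dz .\tag{4.3}$$

**Lemma (4.1)** Suppose that $x_t=t/n$ and $h+(p+2)/n\le\min(x,1-x)$. Then for every $\gamma\in\Gamma(v,\lambda)$ and $g\in\mathcal G$,

$$\operatorname{Var}[T^*]\le\varepsilon^2S_*^2h^{-2q},\qquad|\operatorname{Bias}[T^*]|\le\frac L2\Big(\mu_*h^2+\frac{p+3}{12n^2}\Big).$$

*Proof:* The condition on $h$ allows us to regard the sum in (4.3) as running over all integers. We have $T^*=\sum_tw(t/n)\bar Y(x_t)$ for a continuous, compactly supported function $w$. With $\operatorname{sinc}y=(\sin y)/y$, its transform satisfies

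$$n|\hat w(\xi)|=|\xi|^p\,|\hat K^*(h\xi)|\,|\operatorname{sinc}(\xi/2n)|^{p+2}.$$

At $\xi=\omega+2\pi nl$, $l\in\mathbb Z$, we have $|\xi\operatorname{sinc}(\xi/2n)|=2n|\sin(\omega/2n)|\le|\omega|$. Poisson summation therefore gives

$$\Big|\sum_tw(t/n)e^{i\omega t/n}\Big|\le|\omega|^vS_*h^{-q}\sum_l\operatorname{sinc}^2\Big(\frac\omega{2n}+\pi l\Big)=|\omega|^vS_*h^{-q}.$$

The variance is $\sigma^2/m$ times the integral of the square of the left side with respect to $\nu$. This proves the first bound.

Let $\nabla$ denote the central difference with step $1/n$. Summation by parts gives

$$\frac{d^p}{dz^p}\sum_tB_{p+2}(nz-t)g(t/n)=\sum_{t\in\mathbb Z+p/2}B_2(nz-t)\,n^p\nabla^pg(t/n).$$

Now $n^p\nabla^pg(y)=Eg^{(p)}(y+U/n)$, where $U$ has density $B_p$. The weights $B_2(nz-t)$ form a probability distribution in $t$ with mean $nz$ and variance at most $1/4$.

Since $K^*$ is an even density, it follows that $ET^*=Eg^{(p)}(x+Z)$ for an absolutely continuous variable $Z$ with

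$$EZ=0,\qquad EZ^2\le\mu_*h^2+(1/4+p/12)/n^2 .$$

The second bound follows from (1.3). ∎

We next construct the least favorable correlation function. Suppose that $\lambda h^{2v}\le1$, which is automatic if $v=0$. Put

$$r_j=c_j\omega_j^{-q}/M,\qquad\nu_j=\lambda r_j(h/\omega_j)^{2v},\qquad\nu_0=1-\sum_{j\ge1}\nu_j .$$

Since $\sum r_j=1$ and $\omega_j>1$, we have $\nu_0\ge0$. Define

$$\gamma^*(y)=\nu_0+\sum_{j\ge1}\nu_j\cos(\omega_jy/h).\tag{4.4}$$

Then $\gamma^*\in\Gamma(v,\lambda)$. As $r_j=O(j^{-4})$, it has $2v+2$ bounded continuous derivatives.

**Lemma (4.2)** Suppose that $\lambda h^{2v}\le1$ and $\gamma=\gamma^*$. For any design, every linear estimator has maximum MSE over $\mathcal G$ at least $R$. If the errors are Gaussian, every estimator has maximum MSE at least $0.8R$.

*Proof:* Put $\alpha_j=(L/2)h^{p+2}c_j\omega_j^{-p}$ and

$$g_0(x+y)=\sum_j(-1)^{j-1}\alpha_j\cos(\omega_jy/h-p\pi/2).$$

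The series may be differentiated $p-1$ times with uniform convergence. By Lemma (3.3) and bounded convergence, $g_0^{(p)}(x+y)=(L/2)h^2\Phi(y/h)$ almost everywhere. Hence $\tau g_0\in\mathcal G$ for $|\tau|\le1$, and $\beta_0=g_0^{(p)}(x)=Lh^2a/2$. By (3.7) and (4.1),

$$\Lambda^2:=\frac m{\sigma^2}\sum_{j\ge1}\frac{\alpha_j^2}{\nu_j}=\frac{L^2h^{2q+4}M^2}{4\varepsilon^2}=\frac2q,\qquad\frac{\beta_0^2}{1+\Lambda^2}=R .\tag{4.5}$$

Consider a linear estimator with variance $V$. Put $w_t=\sum_sw_{st}$ and $W(\omega)=\sum_tw_te^{i\omega(x_t-x)}$. The Cauchy–Schwarz inequality over subjects gives

$$V\ge\frac{\sigma^2}m\sum_{j\ge1}\nu_j|W(\omega_j/h)|^2 .$$

A second application, over $j$, gives

$$\Big|\sum_tw_tg_0(x_t)\Big|\le\sum_j\alpha_j|W(\omega_j/h)|\le\Lambda\sqrt V .$$

Let $D=\beta_0-\sum_tw_tg_0(x_t)$. The average of the MSE at $g_0$ and at $-g_0$ is $w_0^2+D^2+V$. Also

$$\beta_0\le|D|+\Lambda\sqrt V\le(1+\Lambda^2)^{1/2}(D^2+V)^{1/2}.\tag{4.6}$$

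The first assertion follows from (4.5).

Gaussian errors with correlation (4.4) may be represented as

$$e_s(x+y)=\sigma\sqrt{\nu_0}\,\xi_{s0}+\sigma\sum_{j\ge1}\sqrt{\nu_j}\,\big[\xi_{sj}\cos(\omega_jy/h-p\pi/2)+\xi'_{sj}\sin(\omega_jy/h-p\pi/2)\big],$$

with independent standard normal coefficients. Adding the mean $\tau g_0$ shifts the array of coefficients by $\tau$ times a fixed vector of norm $\Lambda$.

Revealing the shifted array can only lower the minimax risk. In that larger experiment a variable $Z\sim N(\tau\Lambda,1)$ is sufficient for $\tau$. The quantity to be estimated is $\tau\beta_0$, so Theorem (2.2) and (4.5) give the bound $0.8R$. ∎

We now collect the conclusions, with all assumptions listed.

**Theorem (4.1)** In model (1.1), consider estimation of $g^{(p)}(x)$ for $g\in\mathcal G$ and $\gamma\in\Gamma(v,\lambda)$. Let $h$ and $R$ be given by (4.1), and assume that

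(i) $q=p-v$ is $1$, $2$ or $3$;

(ii) $\lambda h^{2v}\le1$.

Then:

(a) $R_{\rm lin}\ge R$ for every design, even if $\gamma$ is known to equal $\gamma^*$.

(b) If the errors are Gaussian with correlation $\gamma^*$, no estimator, linear or otherwise, has maximum MSE below $0.8R$.

Assume further that

(iii) $x_t=t/n$ and $h+(p+2)/n\le\min(x,1-x)$.

Then:

(c) The estimator (4.3) satisfies

$$R\le R_{\rm lin}\le\sup_{g,\gamma}\operatorname{MSE}[T^*]\le R\Big(1+\frac{p+3}{12\mu_*n^2h^2}\Big)^2 .$$

In particular, with $L,\sigma,\lambda$ fixed, $R_{\rm lin}/R\to1$ for equally spaced designs whenever $m\to\infty$ and $n/m^{1/(2q+4)}\to\infty$.

*Proof:* Parts (a) and (b) are Lemma (4.2). Part (c) follows from Lemma (4.1) and (4.2). For the last statement, note that $h$ is a constant multiple of $m^{-1/(2q+4)}$. ∎

## 5. Explicit Results for Orders $p=1$ and $p=2$

In this section $v=0$, so that $\gamma$ is unrestricted and $\varepsilon=\sigma/\sqrt m$.

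For $p=1$ the kernel is uniform. In the limit of a dense design, $T^*$ is the difference quotient $[\bar Y(x+h)-\bar Y(x-h)]/2h$, with $h=(18\varepsilon^2/L^2)^{1/6}$. The least favorable correlation function has period $4h$, and

$$\gamma^*(hu)=1-\tfrac32u^2+\tfrac12|u|^3,\qquad|u|\le2 .$$

For $p=2$ we have $h=\pi^{3/4}(\varepsilon/L)^{1/4}$ and $R=(2/\pi)L\varepsilon$. Let $J_1$ be the Bessel function of order one. Inverting (3.3) shows that the limiting estimator is

$$\frac\pi{2h^2}\Big[\bar Y(x-h)+\bar Y(x+h)-\frac\pi2\int_{-1}^1\frac{J_1\big(\frac\pi2\sqrt{1-u^2}\big)}{\sqrt{1-u^2}}\,\bar Y(x+hu)\,du\Big].$$

The least favorable correlation function is

$$\gamma^*(hu)=\frac{256}{\pi^2}\sum_{j\ge1}\frac{j^2}{(4j^2-1)^3}\cos\Big(\pi u\sqrt{j^2-1/4}\Big).$$

In both cases the worst correlation function is twice continuously differentiable, so it is not peaked. This does not conflict with the expansions of Holiday and Hart, who hold $\gamma$ fixed as $h\to0$. The function $\gamma^*$ oscillates on the scale of the bandwidth and changes with $m$.

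In both cases the $p$th derivative of $K^*$ has point masses at $\pm1$, so $K^*$ lies outside the class of kernels in Theorem (2.1). The usual kernels nevertheless lose little. Evaluating (2.1) numerically, we find that in the dense limit the maximum MSE, at the best bandwidth, exceeds $R$ by about 2% for the Epanechnikov kernel with $p=1$. The excess is about 3% for the quartic kernel with $p=2$.

Finally, the equal spacing in Theorem (4.1)(c) cannot be replaced by a bound on the spacings.

**Theorem (5.1)** Let $p=2$ and $v=0$.

(a) If $x_1,\dots,x_n$ are linearly independent over the rationals, as they are for almost every design, then $R_{\rm lin}\ge\frac23L\varepsilon$.

(b) If $m\to\infty$ and the largest gap left by the design in $[0,1]$ is $o(m^{-1/8})$, then $R_{\rm lin}\le[\frac23+o(1)]L\varepsilon$.

*Proof:* In this proof take $h=(48\varepsilon/L)^{1/4}$.

For (a), define $w_t$ and $W$ as in Lemma (4.2). Kronecker's theorem gives $\sup_\omega|W(\omega)|=\sum|w_t|$. Taking $\gamma(y)=\cos\omega y$ shows that the supremum $V$ of the variance over $\gamma$ is at least $\varepsilon^2(\sum|w_t|)^2$.

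Let $G(u)=u^2/6-u^4/12-1/24$ for $|u|\le1$, and $G(u)=1/24$ otherwise. Then $G'$ is absolutely continuous, $|G|\le1/24$, and $|G''(u)-1/3|\le u^2$ almost everywhere. Thus $g_0(x+y)=(L/2)h^4G(y/h)$ belongs to $\mathcal G$, with $|g_0|\le\varepsilon$ and $\beta_0=Lh^2/6$.

It follows that $|\sum w_tg_0(x_t)|\le\sqrt V$. Inequality (4.6), with $\Lambda=1$, bounds the maximum MSE below by $\beta_0^2/2=\frac23L\varepsilon$.

For (b), choose two triples of design points within $o(h)$ of $(x-h,x,x+h)$, one lying coordinatewise to the left and the other to the right. Twice the second divided difference of $g$ on a triple is the integral of $g''$ against a triangular density. Take the convex combination of the two corresponding estimators for which the combined density has mean $x$.

That density has variance $[1+o(1)]h^2/6$, and the absolute values of the weights sum to at most $[4+o(1)]/h^2$. The maximum MSE is therefore at most

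$$[1+o(1)]\Big(\frac{16\varepsilon^2}{h^4}+\frac{L^2h^4}{144}\Big)=\Big[\frac23+o(1)\Big]L\varepsilon .\qquad∎$$

Thus an arbitrarily small perturbation of a dense equally spaced design can raise the linear minimax risk for the second derivative by a factor tending to $\pi/3$. The orders $q\ge4$, and the exact constant for nonlinear estimators, are not determined here.

## REFERENCES

Arestov, V. V. (2020), "Best Uniform Approximation of the Differentiation Operator by Operators Bounded in the Space $L_2$," *Proceedings of the Steklov Institute of Mathematics*, 308, Suppl. 1.

Benhenni, K. and Degras, D. (2014), "Local Polynomial Estimation of the Mean Function and Its Derivatives Based on Functional Data and Regular Designs," *ESAIM: Probability and Statistics*, 18, 881–899.

Berger, M. and Holzmann, H. (2025), "Smooth and Rough Paths in Mean Derivative Estimation for Functional Data," arXiv:2503.24066.

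Boas, R. P. (1954), *Entire Functions*, New York: Academic Press.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238–270.

Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990), "Minimax Risk over Hyperrectangles, and Implications," *Annals of Statistics*, 18, 1416–1437.

Gaitán, J., Garzón, C., and Madrid, J. (2026), "The Smoothest Average and Some Extremal Problems for Polynomials," arXiv:2604.25074.

Hart, J. D. and Wehrly, T. E. (1986), "Kernel Regression Estimation Using Repeated Measurements Data," *Journal of the American Statistical Association*, 81, 1080–1088.

Holiday, D. B. and Hart, J. D. (1987), "Kernel Estimation of the Derivative of the Regression Function Using Repeated-Measurements Data," Technical Report No. 4, Department of Statistics, Texas A&M University.

Kravitz, N. and Steinerberger, S. (2021), "The Smoothest Average: Dirichlet, Fejér and Chebyshev," *Bulletin of the London Mathematical Society*, 53, 1801–1815.

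Richardson, S. (2023), "A Sharp Fourier Inequality and the Epanechnikov Kernel," arXiv:2310.09713.

Sacks, J. and Ylvisaker, D. (1978), "Linear Estimation for Approximately Linear Models," *Annals of Statistics*, 6, 1122–1137.

——— (1981), "Asymptotically Optimum Kernels for Density Estimation at a Point," *Annals of Statistics*, 9, 334–346.

Stechkin, S. B. (1967), "Best Approximation of Linear Operators," *Mathematical Notes*, 1, 91–99.

Steinerberger, S. (2020), "Fourier Uncertainty Principles, Scale Space Theory and the Smoothest Average," arXiv:2005.01665.
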